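# Exact Kalman Filtering with Drifting Sensor Bias at Nearly Linear Cost for Fixed Geometry and a Shared Motion Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the optimal estimation of $N$ targets seen by sensors whose biases drift as a Gauss–Markov process. For constant biases, the augmented state Kalman filter (ASKF) is known to split into single-target filters. Under drift the splitting fails, and the cross-covariance of the targets can reach full rank. We show that the ASKF can nevertheless be computed exactly, at every scan, with $O(N\log^3N)$ operations and $O(N)$ stored numbers. The model must be linear and time-invariant, with nonsingular transition matrices. The targets must either be scalar, or share a per-axis motion model whose process noise or measurement information has rank one. The initial errors must be uncorrelated across targets and principal axes, up to a term of bounded rank. Noise covariances and sensor geometry may differ from target to target. The key fact is that the commutator of the ASKF covariance with a fixed diagonal matrix has bounded rank for all time. For arbitrary time-invariant target models started from their known-bias steady states, we give a second exact filter with expected amortized cost $O(N^{3/2}\log^3N)$. All counts refer to exact arithmetic.

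## I. INTRODUCTION

A sensor bias enters the measurements of every target, so it couples tracks that would otherwise be independent. The optimal estimator is the ASKF, whose state contains all $N$ targets and the biases. It needs $O(N^3)$ operations per scan.

Yi, Wan, and Li [1] proved that for constant biases the ASKF equals a bank of single-target filters joined by a bias fusion step, with cost $O(N)$. Zeng [2] also obtained a joint tracking and registration algorithm of linear cost. The proof in [1] rests on the vanishing of the information matrix between different targets. Its authors observe that this property is lost when the biases vary in time, and they leave that case to future work.

Existing methods for drifting biases give up exactness, speed, or part of the output. The two-stage filter [3] has an exact version for random biases [4], but its multitarget covariance is dense. The method of [5] is directed at the biases alone. The filters of [6]–[8] discard or project cross-correlations and are therefore approximate. For time-invariant models with a suitable initial covariance, the Chandrasekhar recursions [9] are exact and cost $O(N^2)$ per scan. Even a precomputed steady-state gain is a dense matrix whose direct application costs $O(N^2)$. To our knowledge, no exact filter with subquadratic cost at all times was known for targets with different noise levels.

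In this paper we show that drift replaces the sparsity used in [1] by another exact structure. Give each principal axis $i$ of each target a number $\rho_i$, its ratio of process noise to measurement noise. Then the cross-covariances of the ASKF have the form

$$P_{ij}(k)=\frac{X_i(k)Y_j(k)^T}{\rho_i-\rho_j},\qquad \rho_i\ne\rho_j,$$

where the number of columns of $X_i$ and $Y_j$ is bounded independently of $N$ and $k$. Each track thus carries a bounded amount of data. The results are as follows.

1. For a time-invariant model, a shared motion model with a rank-one condition (or scalar targets), and a usual initialization, the ASKF is computed exactly in $O(N\log^3N)$ operations per scan (Theorem 1). No stability, observability, or slow-drift assumption is needed. Reading one scan already costs $\Omega(N)$.
2. If the scenario has $c$ epochs, separated by events such as births, deaths, or missed detections of arbitrary sets of tracks, the cost is $O(c^2N\log^3N)$ and the memory is $O(cN)$ (Corollary 1). For $c\le N/2$ this memory order is optimal (Proposition 1).
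3. For arbitrary time-invariant target models, each started from its known-bias steady state, the ASKF is computed exactly in $O(N^{3/2}\log^3N)$ expected amortized operations per scan (Theorem 2).

Matrices of the displayed form belong to the theory of displacement structure [10] and are called Trummer-like [11]. The closest Riccati result we know is [12], on a nonsymmetric algebraic Riccati equation of transport theory whose constant and quadratic coefficients have rank one. In multitarget filtering both coefficients have rank of order $N$, and the structure has a different origin. Our main contribution is the proof that it exists and persists (Lemmas 2 and 3). The fast inversion adapts the method of Morf, Bitmead, and Anderson [13]–[15]. Theorem 2 combines [9] with the block projections of Eberly *et al.* [16].

Section II states the model, Section III describes the filter, and Section IV proves the main theorem. Section V treats individual motion models. Section VI gives an example and a lower bound, and Section VII concludes.

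## II. PROBLEM STATEMENT

### A. Notations

| Symbol | Meaning |
|---|---|
| $N$, $B$ | number of targets, dimension of the bias state |
| $\nu$ | dimension of the augmented state |
| $s$ | number of states per spatial axis |
| $P(k)$, $\bar P(k)$ | updated and predicted ASKF covariances at scan $k$ |
| $\rho_i$, $\Lambda$ | node of channel $i$, diagonal matrix of nodes |
| $\nabla A$ | the commutator $\Lambda A-A\Lambda$ |
| $A_{gh}$, $A_{g\cdot}$ | a block and a block row of $A$ |

The dimensions of a target state, of its measurement, and of the bias state are regarded as constants, so $\nu=O(N)$. We count exact arithmetic operations and comparisons at unit cost.

### B. System Model

Data association is assumed known. For $n=1,\dots,N$,

$$x_n(k+1)=F_nx_n(k)+v_n(k),\tag{1}$$
$$b(k+1)=F_b\,b(k)+v_b(k),\tag{2}$$
$$z_n(k)=H_nx_n(k)+G_nb(k)+w_n(k).\tag{3}$$

The noises are zero-mean, white, and Gaussian, with covariances $Q_n\succeq0$, $Q_b\succeq0$, and $R_n\succ0$. They are independent of each other and of the Gaussian initial state. The matrices $F_n$ and $F_b$ are nonsingular. No other condition is placed on $F_b$, $Q_b$, or $G_n$. Constant biases correspond to $F_b=I$ and $Q_b=O$.

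Sections III and IV concern two classes of targets.

*Class A (shared motion model).* There are $s\times s$ matrices $F_o$, $Q_o\succeq0$, and $W_o\succeq0$ such that

$$F_n=F_o\otimes I,\qquad Q_n=Q_o\otimes\Sigma_n,\qquad H_n^TR_n^{-1}H_n=W_o\otimes\Omega_n.\tag{4}$$

Here $\Sigma_n\succ0$ and $\Omega_n\succeq0$ are arbitrary, and at least one of $Q_o$ and $W_o$ has rank one.

Let $e_j$ be the $j$th unit vector. If the sensors measure linear functions of position, then $H_n=e_1^T\otimes C_n$ and $W_o=e_1e_1^T$ for any geometry $C_n$ and any $R_n$. The constant-velocity and constant-acceleration models, and the Singer model with a common time constant, are then in class A. Rate measurements are also allowed when $H_n=[e_1,e_2]^T\otimes C_n$, $R_n=R_o\otimes R_n'$, and $Q_o$ has rank one, as in the Wiener-sequence acceleration model.

Once, before filtering, choose spatial coordinates for each target in which $\Sigma_n=I$ and $\Omega_n$ is diagonal. We call the $s$ states along one of these principal axes a *channel*. Channel $i$ has transition matrix $F_o$, process noise $Q_o$, and measurement information $\rho_iW_o$. Its *node* $\rho_i\ge0$ is the corresponding eigenvalue of $\Sigma_n\Omega_n$.

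*Class B (scalar targets).* Each $x_n$ is a scalar, and $F_n\ne0$, $Q_n$, and $W_n=H_n^TR_n^{-1}H_n$ are arbitrary. Here $s=1$ and each target is one channel, with node

$$\rho_n=F_n+(1+W_nQ_n)/F_n,\qquad |\rho_n|\ge2.\tag{5}$$

In both classes the bias receives the node $-1$, which no channel has. The diagonal matrix $\Lambda$ assigns to each coordinate its node. A *group* $g$ consists of all coordinates with the same node $\rho_g$. Groups may have any size, and the bias is a group by itself.

*Initial condition.* We assume that

$$P(0)=\operatorname{blkdiag}\{D_1(0),D_2(0),\dots,O\}+C\succ0,\qquad \operatorname{rank}C\le r_0.\tag{6}$$

There is one block $D_i(0)\succ0$ for each channel, $C$ is given in factored form, and $r_0$ is a constant.

The initial condition of [1] says that the targets are independent given $b(0)$. It gives (6) with $r_0=B$, provided that the conditional covariance of each target is block diagonal over its channels. This holds for any sum of terms $\Pi\otimes\Omega_n^{-1}$ and $\Pi'\otimes\Sigma_n$. Two-point differencing produces such terms, together with a bias term of rank at most $2B$, so it also satisfies (6).

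### C. Augmented State Kalman Filter

Stack all channels and the bias into one state, and let $F$, $Q$, $H$, and $R$ be the augmented matrices. With $W=H^TR^{-1}H$, the ASKF is

$$\bar P(k+1)=FP(k)F^T+Q,\qquad P(k+1)=\big[\bar P(k+1)^{-1}+W\big]^{-1},\tag{7}$$
$$\hat x(k+1)=F\hat x(k)+P(k+1)H^TR^{-1}\big[z(k+1)-HF\hat x(k)\big].\tag{8}$$

All these covariances are positive definite. The matrices $F$ and $Q$ are block diagonal over the channels and the bias. Moreover, $W=W_d+W_c$, where $W_d$ is block diagonal in the same way and $W_c$ holds the blocks between the channels and the bias.

## III. PROPOSED FILTER

### A. Algorithm Description

A *representation of width $r$* of a symmetric $\nu\times\nu$ matrix $A$ consists of a block diagonal matrix $D\succ0$ and four matrices $X,Y,U,V$ with $\nu$ rows and at most $r$ columns, such that

$$\nabla A=XY^T,\qquad A_{gg}=D_g+U_gV_g^T\quad\text{for every group }g.\tag{9}$$

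Each block of $D$ has size at most $r$ and lies inside one group. The subscript $g$ selects the part that belongs to group $g$. The first equation gives

$$A_{gh}=\frac{X_gY_h^T}{\rho_g-\rho_h},\qquad g\ne h,\tag{10}$$

so $O(r\nu)$ numbers determine $A$. The following lemma is proved in Appendix A.

*Lemma 1:* Let $A$ have a representation of width $r$.

(a) A product $Av$ can be computed in $O(r\nu\log^2\nu)$ operations.

(b) If $A\succ0$, then $\det A$ and a representation of $A^{-1}$ of width $2r$, with block diagonal part $D^{-1}$, can be computed in $O(r^2\nu\log^3\nu)$ operations.

The filter stores $\hat x(k)$ and a representation of $P(k)$. Each target branch holds its own rows of these arrays. The initial representation is read from (6), with the bias block of $D$ set equal to that of $P(0)$. A scan has three modules.

1) *Prediction.* Replace $D$ by $FDF^T+Q$, and multiply $X,Y,U,V$ on the left by $F$. Every branch does this separately.

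2) *Measurement fusion.* Invert by Lemma 1(b). Add $W$ by adding $W_d$ to the block diagonal part and appending factors of $\nabla W_c$ to $X$ and $Y$. These factors have $2B$ columns, because $\nabla W_c$ vanishes outside the bias rows and columns. Then invert again.

3) *Compression and state update.* Use Gaussian elimination on the thin factors to rewrite $XY^T$ and each $U_gV_g^T$ with as many columns as its rank. This removes only linear dependencies and leaves the products unchanged. Finally, evaluate (8) by Lemma 1(a).

The block diagonal part evolves as

$$D(k+1)=\big[(FD(k)F^T+Q)^{-1}+W_d\big]^{-1}.\tag{11}$$

Its channel blocks thus follow the single-target covariance recursion for known biases.

### B. Computational Complexity

A scan that starts with width $r$ costs $O(r^2\nu\log^3\nu)$ operations. The two inversions dominate, since prediction and compression take $O(r^2\nu)$.

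Each scan appends $2B$ columns, so the width might be expected to grow until it reaches $\nu$. Section IV shows that compression always brings it back below a fixed bound. Table I lists the resulting costs.

TABLE I. Cost per scan and memory kept between scans

| Filter | Operations | Memory | Equal to the ASKF under drift |
|---|---|---|---|
| ASKF | $O(N^3)$ | $O(N^2)$ | always |
| Decoupled filter [1] | $O(N)$ | $O(N)$ | not in general |
| Chandrasekhar [9] | $O(N^2)$ | $O(N^2)$ | time-invariant, $P(1)-P(0)$ of bounded rank |
| Theorem 1 | $O(N\log^3N)$ | $O(N)$ | time-invariant, class A or B, condition (6) |
| Theorem 2 | $O(N^{3/2}\log^3N)$, expected and amortized | $O(N^{3/2})$ | time-invariant, local steady-state start |

## IV. PROOF OF EQUIVALENCE AND OF THE COST BOUND

### A. Proof of the Main Theorem

We use the classical linearization of the Riccati recursion [17]. Define

$$M=\begin{bmatrix}F&QF^{-T}\\WF&(I+WQ)F^{-T}\end{bmatrix}.\tag{12}$$

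Direct multiplication gives

$$M\begin{bmatrix}P(k)\\I\end{bmatrix}=\begin{bmatrix}P(k+1)\\I\end{bmatrix}\big[I+W\bar P(k+1)\big]F^{-T}.$$

Hence there are nonsingular matrices $\Psi_k$ such that

$$M^k\begin{bmatrix}P(0)\\I\end{bmatrix}=\begin{bmatrix}P(k)\\I\end{bmatrix}\Psi_k.\tag{13}$$

In the doubled space, each channel has $2s$ coordinates and the bias has $2B$. Let $M_i$ be the matrix (12) formed from the transition matrix, process noise, and measurement information of channel $i$ alone. Let $M_0$ act as $M_i$ on each channel $i$ and as zero on the bias. The block structure of $F$, $Q$, and $W$ shows that

$$M=M_0\quad\text{outside the }2B\text{ bias rows and the }2B\text{ bias columns}.\tag{14}$$

Put $\hat\Lambda=\operatorname{blkdiag}\{\Lambda,\Lambda\}$. By (14) and the product rule, the commutator of $\hat\Lambda$ and $M^k$ has rank at most $4Bk$. The next lemma removes the dependence on $k$.

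*Lemma 2:* For a model of class A or B, every $k\ge0$, and every group $g$ of channels,

$$\operatorname{rank}(\hat\Lambda M^k-M^k\hat\Lambda)\le4B(2s+1),\tag{15}$$
$$\operatorname{rank}(M^k-M_0^k)_{g\cdot}\le4Bs.\tag{16}$$

Proof: 1) We first find polynomials $\alpha$ and $\gamma$ of degree at most $2s$, common to all channels, with

$$\det(zI-M_i)=\alpha(z)+\rho_i\gamma(z).\tag{17}$$

In class B, $M_i$ has determinant $1$ and trace $\rho_i$. Thus $\alpha=z^2+1$ and $\gamma=-z$. In class A, a Schur complement gives

$$\det(zI-M_i)=\det(zI-F_o)\,\det\big[zI-F_o^{-T}-\rho_i\,zW_o(zI-F_o)^{-1}Q_oF_o^{-T}\big].\tag{18}$$

The matrix multiplying $\rho_i$ has rank at most one, so (18) is affine in $\rho_i$. This proves (17). By the Cayley–Hamilton theorem,

$$\alpha(M_i)+\rho_i\gamma(M_i)=O.\tag{19}$$

2) Suppose that $\alpha$ and $\gamma$ are coprime, as they are in class B. By (17), an eigenvalue of $M_i$ that is a root of $\gamma$ would also be a root of $\alpha$. Hence every $\gamma(M_i)$ is nonsingular. Define

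$$\mathcal V=\{v:\ \text{the bias coordinates of }v,Mv,\dots,M^{2s}v\text{ all vanish}\}.$$

This subspace has codimension at most $2B(2s+1)$. By (14) and induction, $M^jv=M_0^jv$ for $v\in\mathcal V$ and $j\le2s$. It follows that $\gamma(M)$ is injective on $\mathcal V$, and (19) gives

$$\hat\Lambda\gamma(M)v=-\alpha(M)v,\qquad v\in\mathcal V.\tag{20}$$

Let $\mathcal V_k=\{v\in\mathcal V:M^kv\in\mathcal V\}$, which has codimension at most $4B(2s+1)$. For $v\in\mathcal V_k$, apply (20) first to $M^kv$ and then to $v$:

$$\hat\Lambda M^k\gamma(M)v=\hat\Lambda\gamma(M)M^kv=-\alpha(M)M^kv=-M^k\alpha(M)v=M^k\hat\Lambda\gamma(M)v.$$

So the commutator vanishes on $\gamma(M)\mathcal V_k$, which has the same dimension as $\mathcal V_k$. This proves (15) in the coprime case.

3) In class A, coprimality is removed by a limit. Write the rank-one member of $Q_o,W_o$ as $aa^T$. The resultant of $\alpha$ and $\gamma$ is a rational function of $F_o$, $a$, and the other member.

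To see that it is not identically zero, take $F_o=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$ with distinct $\lambda_j\in(0,1)$, and let $Q_o=W_o$ be the all-ones matrix. Then (18) gives

$$\gamma(z)/\alpha(z)=f(z)f(1/z),\qquad f(z)=\sum_j(z-\lambda_j)^{-1}.$$

Since $f(1/\lambda_j)>0$, all $2s$ roots of $\alpha$ are poles of this ratio. So $\alpha$ and $\gamma$ are coprime in this example, and therefore on a dense set of parameters.

Step 2 used only (14), (17), and coprimality. We may thus perturb the channel blocks of $M$ into that dense set, keeping the nodes and the bias rows and columns fixed. An upper bound on rank is preserved under limits, so (15) holds in general.

4) For (16), write

$$M^k-M_0^k=\sum_{j<k}M_0^j(M-M_0)M^{k-1-j}.$$

Let $M_g$ be the block of $M_0$ on group $g$. Let $M_{gb}$ be the block of $M$ in the rows of $g$ and the $2B$ bias columns. By (14), the columns of $(M^k-M_0^k)_{g\cdot}$ lie in the span of the columns of $M_g^jM_{gb}$, $j\ge0$. The monic polynomial $\alpha+\rho_g\gamma$ of degree $2s$ annihilates $M_g$, so the powers $j<2s$ suffice. The span therefore has dimension at most $2s\cdot2B$. ∎

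*Lemma 3:* Consider a model of class A or B and any $P(0)\succ0$. Let $D(0)\succ0$ be block diagonal over the channels and the bias, and let $D(k)$ follow (11). Then, for every $k$ and every group $g$ of channels,

$$\operatorname{rank}\nabla P(k)\le\operatorname{rank}\nabla P(0)+4B(2s+1),\tag{21}$$
$$\operatorname{rank}[P(k)-D(k)]_{g\cdot}\le\operatorname{rank}[P(0)-D(0)]_{g\cdot}+4Bs.\tag{22}$$

Proof: Denote the matrix in (13) by $Z_k$. Its two expressions give, respectively,

$$\hat\Lambda Z_k-Z_k\Lambda=(\hat\Lambda M^k-M^k\hat\Lambda)Z_0+M^k\begin{bmatrix}\nabla P(0)\\O\end{bmatrix},$$

$$[\,I,\ -P(k)\,]\,(\hat\Lambda Z_k-Z_k\Lambda)=[\nabla P(k)]\,\Psi_k.$$

Since $\Psi_k$ is nonsingular, (15) implies (21).

Next, decompose

$$Z_k=(M^k-M_0^k)Z_0+M_0^k\begin{bmatrix}P(0)-D(0)\\O\end{bmatrix}+M_0^k\begin{bmatrix}D(0)\\I\end{bmatrix}.$$

Keep the rows of group $g$ and multiply on the left by $[\,I,\ -D_g(k)\,]$. The left side becomes $[P(k)-D(k)]_{g\cdot}\Psi_k$. On the right, the first term has rank at most $4Bs$ by (16). The second has rank at most that of $[P(0)-D(0)]_{g\cdot}$, because $M_0$ does not mix groups. The third vanishes, by (13) applied to the recursion (11) on group $g$. This proves (22). ∎

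**Theorem 1:** Let the time-invariant model (1)–(3) be of class A or B, and assume (6). At every scan, the filter of Section III returns exactly the ASKF estimate and a representation of the ASKF covariance of width at most

$$r=4B(2s+1)+2r_0.\tag{23}$$

It uses $O(N\log^3N)$ operations per scan and stores $O(N)$ numbers between scans. Any entry of $P(k)$ can then be read in $O(1)$ operations. The constants depend only on $r_0$ and the fixed dimensions.

Proof: The matrices $F$ and $Q$ commute with $\Lambda$, so $\nabla(FPF^T+Q)=F(\nabla P)F^T$. Module 1 therefore turns a representation of $P(k)$ into one of $\bar P(k+1)$. In module 2, $\nabla W_d=O$, and the diagonal group blocks of $W_c$ vanish. Both matrices that are inverted are positive definite, as are their block diagonal parts. By Lemma 1 the result represents $P(k+1)$. Module 3 does not change this matrix, and it evaluates (8). Exactness follows by induction.

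By (6), $\operatorname{rank}\nabla P(0)\le2r_0$, and $\operatorname{rank}[P(0)-D(0)]_{g\cdot}\le r_0$ for every group of channels. Lemma 3 now bounds the ranks of $\nabla P(k)$ and $P_{gg}(k)-D_g(k)$ by (23). For the bias group the latter rank is at most $B$. After compression the numbers of columns equal these ranks. The costs follow from Section III-B, (9), and (10). ∎

### B. Discussions

The filter also gives the exact likelihood. The innovation covariance has determinant $\det R\,\det\bar P/\det P$ and inverse $R^{-1}-R^{-1}HPH^TR^{-1}$, so Lemma 1 supplies both parts of the Gaussian density. Class B includes dynamic factor models with a bounded number of factors, individual first-order autoregressive components, and measurement noise. Under the assumptions of Theorem 1, their likelihood for $k$ samples of $N$ series costs $O(kN\log^3N)$.

Lemma 3 allows any initial covariance, so it can be restarted after an event. Let every track keep its channel coordinates and nodes for life. Divide the scans into *epochs* of two kinds:

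- an interval of any length on which the model is constant and of class A or B;
- a single scan in which $F$ is nonsingular and $F$, $Q$, $W$ have the block structure of Section II-C, for example a scan in which an arbitrary set of targets is missed.

The bias model and the $G_n$ may change from one epoch to the next. Between epochs, any set of tracks may be deleted and any set may be created. The errors of new tracks must be linear functions of the current bias error, plus independent errors whose covariance is positive definite and block diagonal over the channels.

*Corollary 1:* Assume (6), and let at most $N$ tracks be present at once. During the first $c$ epochs, the ASKF can be computed exactly with $O(c^2N\log^3N)$ operations per scan and $O(cN)$ stored numbers.

Proof: Within an epoch of the first kind, the ranks in Lemma 3 exceed their starting values by at most a constant. For the second kind, (14) alone gives (15) and (16) with $k=1$, so the proof of Lemma 3 applies. Deletion takes submatrices and increases no rank.

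Creation replaces $P$ by $EPE^T$ plus new blocks of $D$. Here $E$ is the identity with extra rows supported on the bias columns. If $\Lambda'$ is the enlarged node matrix, then $\Lambda'E-E\Lambda$ has rank at most $B$. Hence the rank of the commutator rises by at most $2B$. In the enlarged matrix $P-D$, the old channel rows are multiplied by $E^T$, and the new rows are combinations of the $B$ bias rows of $PE^T$. So the rank of each block row rises by at most $B$. The new factors are explicit in the old factors and the bias columns of $P$.

The width is therefore $O(c)$, and Section III-B gives the costs. ∎

Two limitations should be noted. An extended Kalman filter whose Jacobians change at every scan is not covered. Also, (10) divides by differences of nodes, and we make no claim about floating-point stability.

## V. TARGETS WITH INDIVIDUAL MOTION MODELS

We now drop classes A and B. Each target may have its own order, turn rate, or maneuver time constant, with arbitrary $Q_n$, $H_n$, and $R_n$. In this section a channel is a whole target, and (13) and (14) remain valid. We assume (6), where each $D_n(0)$ is a steady state of the known-bias filter:

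$$D_n(0)=\big[(F_nD_n(0)F_n^T+Q_n)^{-1}+H_n^TR_n^{-1}H_n\big]^{-1}.\tag{24}$$

The ASKF itself need not be in a steady state, or even have one.

*Lemma 4:* For any time-invariant model (1)–(3) satisfying (6), the characteristic polynomial $\chi$ of $M$ can be computed in $O(\nu\log^2\nu)$ operations. Given $z^k\bmod\chi$, a randomized algorithm builds, in $O(\nu^2\log^3\nu)$ expected operations, a data structure of size $O(\nu^{3/2})$. This structure returns any product $P(k)v$ exactly in $O(\nu^{3/2}\log^2\nu)$ operations.

The proof is in Appendix B.

**Theorem 2:** For any time-invariant model (1)–(3) satisfying (6) and (24), there is a randomized filter that returns, at every scan, exactly the ASKF estimate and the covariance of each target and of the bias. It stores $O(N^{3/2})$ numbers between scans. For every $k$, its expected cost for the first $k$ scans is $O(kN^{3/2}\log^3N)$. Randomness affects only the running time.

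Proof: Write $P(0)$ as a positive definite block diagonal matrix plus a term of bounded rank, and apply the Woodbury formula twice in (7). By (24), the target blocks of the block diagonal part do not change. In $O(\nu)$ operations we thus obtain $P(1)-P(0)=L_1\Theta_1L_1^T$, where $L_1$ has a bounded number of columns.

This rank does not grow, by the following form of the Chandrasekhar recursion [9]. From (7),

$$P(k+1)-P(k)=[I+\bar P(k)W]^{-1}F\,[P(k)-P(k-1)]\,F^T[I+W\bar P(k+1)]^{-1}.$$

Suppose that $P(k)-P(k-1)=L_k\Theta_kL_k^T$. Substitute $\bar P(k+1)=\bar P(k)+FL_k\Theta_kL_k^TF^T$ in the last factor. The Woodbury formula and the identity $[I+\bar P(k)W]^{-1}=I-P(k)W$ then give $P(k+1)-P(k)=L_{k+1}\Theta_{k+1}L_{k+1}^T$, with

$$L_{k+1}=[I-P(k)W]FL_k,\qquad \Theta_{k+1}=\Theta_k\big(I+L_{k+1}^TWFL_k\Theta_k\big)^{-1}.\tag{25}$$

The matrix inverted here has determinant $\det[I+W\bar P(k+1)]/\det[I+W\bar P(k)]\ne0$.

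Let $m=\lceil\sqrt\nu\,\rceil$. Update $z^k\bmod\chi$ at each scan, in $O(\nu)$ operations. Whenever $k$ is a positive multiple of $m$, build the structure of Lemma 4. If $k_0$ is the latest multiple of $m$, use

$$P(k)v=P(k_0)v+\sum_{j=k_0+1}^kL_j\Theta_jL_j^Tv.$$

For $k_0=0$ the first term is computed directly from (6). Each product costs $O(\nu^{3/2}\log^2\nu)$, and (8) and (25) need a bounded number of products per scan. The required covariance blocks are updated by adding their increments, in $O(\nu)$ operations. The first $k$ scans contain at most $k/m$ constructions, of total expected cost $O(k\nu^{3/2}\log^3\nu)$. ∎

## VI. ANALYTICAL EXAMPLE

This example shows that Theorem 1 cannot be obtained by adding a few shared variables to the structure of [1]. It also shows that time invariance cannot simply be dropped.

Let $N$ be even, and let all states be scalars. Put $F_n=F_b=H_n=R_n=1$, $Q_b=q>0$, and $Q_n=(1-\lambda_n)^2/\lambda_n$ with distinct $\lambda_n\in(0,1)$. The initial states are independent with zero mean. The bias has initial variance $q$, and target $n$ has initial variance $1-\lambda_n$. This model is of class A, with $\rho_n=Q_n$. Split the targets into two halves $\mathcal I$ and $\mathcal J$.

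*Proposition 1:* (a) Let $G_n=1$ and $k\ge N/2$. For all but finitely many $q$, the block $P_{\mathcal{IJ}}(k)$ is nonsingular. Thus $P(k)$ is not a diagonal matrix plus a matrix of rank less than $N/2$.

(b) Let $c\le N/2$, and let arbitrary values $G_n(j)$ be supplied at scan $j$ only, for $j\le c+1$. Suppose that a filter always returns the ASKF estimates and keeps $\ell$ real numbers after scan $c$. Suppose also that, for zero measurements, these numbers depend continuously on the $G_n(j)$ on an open dense set. Then $\ell\ge cN/2$.

Proof: Given the bias path, the targets are independent, and the filter of target $n$ has the constant gain $1-\lambda_n$. Its estimate depends on the path through the term

$$-\sum_{j=1}^k(1-\lambda_n)\lambda_n^{k-j}G_n(j)\,b(j).\tag{26}$$

By the law of total covariance, $P_{\mathcal{IJ}}(k)$ is the posterior cross-covariance of these terms.

(a) Put $\eta_l=b(k-l+1)-b(k-l)$ for $l<k$, and $\eta_k=b(1)$. Then (26) equals $-\sum_lA_{nl}\eta_l$ with $A_{nl}=1-\lambda_n^l$. The prior covariance of $\eta$ is $q\Gamma$, where $\Gamma=\operatorname{diag}(1,\dots,1,2)$. The measurement information about $\eta$ does not depend on $q$. Therefore

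$$q^{-1}P_{\mathcal{IJ}}(k)\to A_{\mathcal I}\Gamma A_{\mathcal J}^T\quad\text{as }q\to0.\tag{27}$$

Up to a fixed sign, each maximal minor of $A_{\mathcal I}$ is a generalized Vandermonde determinant. Its points are $1$ and the $\lambda_n$, $n\in\mathcal I$, and its exponents are $0$ and the selected values of $l$. These determinants are nonzero and share one sign. The same holds for $\mathcal J$. By the Cauchy–Binet formula the limit in (27) is nonsingular. Hence $\det P_{\mathcal{IJ}}(k)$ is a nonzero rational function of $q$.

(b) Now put $A_{nj}=(1-\lambda_n)\lambda_n^{c-j}G_n(j)$, which ranges over all $N\times c$ matrices. Then $P_{\mathcal{IJ}}(c)=A_{\mathcal I}\Gamma(A)A_{\mathcal J}^T$, where the posterior covariance $\Gamma(A)\succ0$ of the bias path is smooth in $A$.

Where $A_{\mathcal I}=O$ and $A_{\mathcal J}$ has full column rank, the derivative of $P_{\mathcal{IJ}}(c)$ with respect to $A_{\mathcal I}$ is injective. It remains injective nearby. Choose a nearby point in the open set of continuity, and fix $A_{\mathcal J}$ there. Then $A_{\mathcal I}\mapsto P_{\mathcal{IJ}}(c)$ is injective on an open subset of $\mathbb R^{cN/2}$ on which the memory is continuous.

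Let the first $c$ scans have zero measurements, and let $G_n(c+1)=0$. Write $P_t$ and $Q_t$ for the target parts of $P(c)$ and $Q$. The next target estimate is

$$[(P_t+Q_t)^{-1}+I]^{-1}z(c+1).$$

The filter must return it for every $z(c+1)$, so its memory determines $P_t$. The memory is thus a continuous injection from an open subset of $\mathbb R^{cN/2}$ into $\mathbb R^\ell$. Invariance of domain gives $\ell\ge cN/2$. ∎

The cancellation behind Theorem 1 can be seen in (27). In the entry for targets $n$ and $n'$, the only part of unbounded rank is $\sum_{l=1}^k(\lambda_n\lambda_{n'})^l$. Since $\rho_n=\lambda_n+\lambda_n^{-1}-2$,

$$(\rho_n-\rho_{n'})\sum_{l=1}^k(\lambda_n\lambda_{n'})^l=(\lambda_{n'}-\lambda_n)(1-\lambda_n^k\lambda_{n'}^k),$$

and the right side has rank at most four for every $k$.

## VII. CONCLUSIONS

Drifting biases destroy the conditional independence of the targets given the current bias, but exact filtering at nearly linear cost remains possible. For time-invariant models of class A or B with the initial condition (6), the ASKF covariance commutes with a diagonal matrix up to bounded rank. This gives an exact filter with $O(N\log^3N)$ operations per scan and linear memory. Arbitrary time-invariant targets started from their known-bias steady states can be filtered exactly at subquadratic cost. It remains open whether the exponent $3/2$ in that case can be lowered, and whether the filters have numerically stable versions of similar cost.

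## APPENDIX A. PROOF OF LEMMA 1

We use standard fast polynomial arithmetic [18]. Multiplication and power series inversion in degree $\nu$ cost $O(\nu\log\nu)$. Adding rational functions of total degree $\nu$, evaluating at $\nu$ points, and reducing modulo polynomials of total degree $\nu$ each cost $O(\nu\log^2\nu)$.

1) *Cauchy sums.* For scalars $c_h$, consider

$$\sigma_j(g)=\sum_{h\ne g}\frac{c_h}{(\rho_g-\rho_h)^j},\qquad j=1,2.$$

As in [19], form $\sum_hc_h/(t-\rho_h)=a(t)/\pi(t)$ with $\pi(t)=\prod_h(t-\rho_h)$. Then

$$\frac{a(t)}{\pi(t)/(t-\rho_g)}=c_g+\sigma_1(g)(t-\rho_g)-\sigma_2(g)(t-\rho_g)^2+\cdots.$$

Both sums are determined by $a,a',a'',\pi',\pi'',\pi'''$ at $\rho_g$. They are therefore computed for all $g$ in $O(\nu\log^2\nu)$ operations. Sums over a subset of the groups are obtained by setting the other weights to zero.

2) *Products.* By (10),

$$(Av)_g=A_{gg}v_g+X_g\sum_{h\ne g}\frac{Y_h^Tv_h}{\rho_g-\rho_h}.$$

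This needs $r$ Cauchy sums, which proves (a). The same method applies to submatrices made of whole groups.

3) *Reduction to small groups.* Let the columns of $E_g$ be a basis of the range of $[X_g,U_g]$, and put $E=\operatorname{blkdiag}\{E_g\}$. By (9) and (10), the range of the symmetric matrix $A-D$ lies in that of $E$. Hence $A=D+E\Gamma E^T$ for some symmetric $\Gamma$. Define

$$K=E^TD^{-1}E,\qquad T=D^{-1}EK^{-1},\qquad \hat A=T^TAT=K^{-1}+\Gamma\succ0.$$

Using $AT=E\hat A$, one checks that

$$A^{-1}=D^{-1}+T(\hat A^{-1}-K)T^T,\qquad \det A=\det D\,\det K\,\det\hat A.\tag{28}$$

The matrices $K$ and $T$ do not mix groups. The groups of $\hat A$ have size at most $2r$, and $\nabla\hat A=(T^TX)(T^TY)^T$. These factors and the diagonal blocks of $\hat A$ cost $O(r^2\nu)$.

Conversely, factors of $\nabla(\hat A^{-1})$ and the diagonal blocks of $\hat A^{-1}$ give the required representation through (28), at the same cost. We may therefore assume that all groups have size at most $2r$ and that the diagonal blocks are stored explicitly.

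4) *Recursive inversion.* The routine returns $\det A$, the diagonal blocks of $A^{-1}$, and the matrices $\tilde X=A^{-1}X$ and $\tilde Y=A^{-1}Y$. Since $\nabla(A^{-1})=-\tilde X\tilde Y^T$, these data allow fast products with $A^{-1}$. A single group is inverted directly. Otherwise, split the groups into two sets, $1$ and $2$, of nearly equal number.

First invert $A_{11}$ recursively, and put $X'=A_{11}^{-1}X_1$. Let $J=A_{11}^{-1}A_{12}$ and $L=[-J^T,\ I]$. Then $LA=[O,\ S]$, where $S=A_{22}-A_{21}J\succ0$. Multiply $\nabla A=XY^T$ on the right by $L^T$, and on the left by $L$ or by $[A_{11}^{-1},\ O]$. This gives

$$\nabla S=(LX)(LY)^T,\qquad \Lambda_1J-J\Lambda_2=X'(LY)^T.$$

The factors $LX$ and $LY$ need $O(r)$ fast products. For a group $g$ in the second set, the last identity and (10) give

$$S_{gg}=A_{gg}+X_g\Big[\sum_{h\text{ in set }1}\frac{Y_h^TX'_h}{(\rho_g-\rho_h)^2}\Big](LY)_g^T.\tag{29}$$

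Now invert $S$ recursively. Then $\det A=\det A_{11}\det S$, and block elimination yields $\tilde X$ and $\tilde Y$ with $O(r)$ further fast products. Finally, the $(g,g)$ block of $AA^{-1}=I$ gives

$$(A^{-1})_{gg}=A_{gg}^{-1}\Big(I-X_g\Big[\sum_{h\ne g}\frac{Y_h^T\tilde X_h}{(\rho_g-\rho_h)^2}\Big]\tilde Y_g^T\Big).\tag{30}$$

Each of (29) and (30) needs $r^2$ Cauchy sums. The factors have $r$ columns throughout. One level of the recursion therefore costs $O(r^2\nu\log^2\nu)$, and there are $O(\log\nu)$ levels. This proves (b). ∎

## APPENDIX B. PROOF OF LEMMA 4

1) *Products with $M^k$.* By (14), $M=M_0+UV^T$, where $U$ and $V$ now denote matrices with $4B$ columns. Put $T(t)=(I-tM_0)^{-1}$. The entries of $V^TT(t)U$ and $V^TT(t)v$ are sums of $O(N)$ rational functions of bounded degree. Their expansions to order $2\nu$ cost $O(\nu\log^2\nu)$. We have

$$\det(I-tM)=\det(I-tM_0)\det\big[I-tV^TT(t)U\big],$$

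$$\sum_{j\ge0}w_jt^j=\big[I-tV^TT(t)U\big]^{-1}V^TT(t)v,\qquad w_j=V^TM^jv.$$

These identities give $\chi$ and $w_0,\dots,w_{2\nu}$ within the same cost.

Let $p(z)=\sum_jp_jz^j=z^k\bmod\chi$, so that $M^k=p(M)$. From $M^j=M_0^j+\sum_{l<j}M_0^lUV^TM^{j-1-l}$ we get

$$M^kv=p(M_0)v+\sum_lM_0^lUa_l,\qquad a_l=\sum_jp_{l+j+1}w_j.$$

The $a_l$ are obtained by polynomial multiplication. It remains to evaluate $4B+1$ polynomials at $M_0$, which is done by reducing them modulo the characteristic polynomials of its blocks. Thus $M^kv$ costs $O(\nu\log^2\nu)$ for every $k$. The same argument applies to $M^T$.

By (13), products with $\Psi_k$, $\Psi_k^T$, and $\Phi_k=P(k)\Psi_k$ have this cost too. Since $P(k)=\Phi_k(\Psi_k^T\Psi_k)^{-1}\Psi_k^T$, it suffices to apply the inverse of

$$A=\operatorname{blkdiag}\{\Psi_k^T\Psi_k,\ I\}\succ0,$$

padded to order $m^2$, where $m=\lceil\sqrt\nu\,\rceil$.

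2) *Block projection.* Let $u$ be the stack of $m$ copies of $I_m$. Put $\Delta=\operatorname{blkdiag}\{\delta_1I_m,\dots,\delta_mI_m\}$ and $\tilde A=\Delta A\Delta$. Theorem 2.1 of [16] states that, if the leading minors of $A$ of orders $m,2m,\dots,m^2$ are nonzero, then

$$\det[u,\tilde Au,\dots,\tilde A^{m-1}u]\tag{31}$$

is a nonzero polynomial in $\delta_1,\dots,\delta_m$. The hypothesis holds because $A\succ0$. The degree of (31) is less than $m^3$. Draw the $\delta_i$ independently and uniformly from $\{1,\dots,2m^3\}$. By the Schwartz–Zippel lemma, (31) is nonzero with probability at least $1/2$.

3) *Construction.* The method of [16] now inverts a block Hankel matrix. We change basis so that Lemma 1 applies instead. Put

$$\pi(t)=\prod_{i=1}^m(t-i),\qquad \pi_i(t)=\frac{\pi(t)}{t-i},\qquad K=[\pi_1(\tilde A)u,\dots,\pi_m(\tilde A)u],\qquad S=K^T\tilde AK.$$

The $\pi_i$ are a basis of the polynomials of degree less than $m$. So $S\succ0$ exactly when (31) is nonzero. The identity $(i-j)\pi_i\pi_j=\pi\,(\pi_i-\pi_j)$ gives

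$$(i-j)S_{ij}=\Xi_i-\Xi_j,\qquad \Xi_i=u^T\tilde A\,\pi(\tilde A)\pi_i(\tilde A)u.$$

Hence $S$ has a representation of width $2m$ with nodes $1,\dots,m$. Its factors are $X_i=[\Xi_i,\ -I]$ and $Y_j=[I,\ \Xi_j]$, and its block diagonal part consists of the $S_{ii}$.

The moments $u^T\tilde A^ju$ for $j\le2m$ need $2m^2$ products of $A$ with a vector. All $\Xi_i$ and $S_{ii}$ are linear combinations of these moments and cost a further $O(m^4)$. Lemma 1(b) then inverts $S$ in $O(\nu^2\log^3\nu)$ operations. If $S$ is singular, the routine meets a singular diagonal block, since $\det S$ is the product of the determinants that it computes. We then draw new $\delta_i$. The expected number of attempts is at most two.

4) *Queries.* We have $A^{-1}=\Delta KS^{-1}K^T\Delta$. The matrix $K$ is never stored. A product with $K$ or $K^T$ takes fewer than $m$ products with $\tilde A$, and $O(m^3)$ operations for the change of polynomial basis. By Lemma 1(a), a product with $S^{-1}$ costs $O(m\nu\log^2\nu)$. The total is $O(\nu^{3/2}\log^2\nu)$, and the stored data have size $O(m\nu)$. ∎

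## REFERENCES

[1] J. Yi, X. Wan, and D. Li, "Exactly decoupled Kalman filtering for multitarget state estimation with sensor bias," arXiv:1807.04387, 2018.

[2] S. Zeng, "Fast optimal joint tracking-registration for multi-sensor systems," arXiv:1205.1988, 2012.

[3] B. Friedland, "Treatment of bias in recursive filtering," *IEEE Trans. Autom. Control*, vol. 14, 1969.

[4] C.-S. Hsieh and F.-C. Chen, "Optimal solution of the two-stage Kalman estimator," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[5] X. Lin, Y. Bar-Shalom, and T. Kirubarajan, "Exact multisensor dynamic bias estimation with local tracks," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 40, 2004.

[6] B. A. van Doorn and H. A. P. Blom, "Systematic error estimation in multisensor fusion systems," in *Proc. SPIE Signal and Data Processing of Small Targets*, 1993.

[7] L. Pogorelyuk, C. W. Rowley, and N. J. Kasdin, "An efficient approximation of the Kalman filter for multiple systems coupled via low-dimensional stochastic input," arXiv:1911.10443, 2019.

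[8] S. Bonnabel, M. Lambert, and F. Bach, "Low-rank plus diagonal approximations for Riccati-like matrix differential equations," arXiv:2407.03373, 2024.

[9] M. Morf, G. S. Sidhu, and T. Kailath, "Some new algorithms for recursive estimation in constant, linear, discrete-time systems," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[10] T. Kailath and A. H. Sayed, "Displacement structure: Theory and applications," *SIAM Rev.*, vol. 37, 1995.

[11] F. Poloni, "A note on the O(n)-storage implementation of the GKO algorithm and its adaptation to Trummer-like matrices," arXiv:0903.4569, 2009.

[12] D. A. Bini, B. Meini, and F. Poloni, "Fast solution of a certain Riccati equation through Cauchy-like matrices," *Electron. Trans. Numer. Anal.*, vol. 33, pp. 84–104, 2009.

[13] M. Morf, "Doubling algorithms for Toeplitz and related equations," in *Proc. IEEE ICASSP*, 1980, pp. 954–959.

[14] R. R. Bitmead and B. D. O. Anderson, "Asymptotically fast solution of Toeplitz and related systems of linear equations," *Linear Algebra Appl.*, vol. 34, pp. 103–116, 1980.

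[15] V. Y. Pan, *Structured Matrices and Polynomials*. Birkhäuser, 2001.

[16] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, "Faster inversion and other black box matrix computations using efficient block projections," in *Proc. ISSAC*, 2007; arXiv:cs/0701188.

[17] D. R. Vaughan, "A nonrecursive algebraic solution for the discrete Riccati equation," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[18] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. Cambridge Univ. Press, 2013, Chs. 8–10.

[19] A. Gerasoulis, "A fast algorithm for the multiplication of generalized Hilbert matrices with vectors," *Math. Comp.*, vol. 50, 1988.
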